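# A Necessary and Sufficient Condition for the Oracle Property in Smooth Structural Equation Models with 2+ε Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Chen, and Weng (2017) proved the oracle property of penalized likelihood (PL) in structural equation modeling (SEM) for data with $4+\varepsilon$ moments. We consider smooth, possibly misspecified models of fixed dimension whose information matrix is positive definite on the true support. For every distribution with $2+\varepsilon$ moments and nonsingular covariance, we construct an explicit deterministic sequence $r_N$. The local oracle property holds for all penalty levels with $\gamma\to0$ and $\sqrt N\gamma\to\infty$ if and only if $r_N=O(N^{-1/2})$. More generally, $r_N$ is the tuning threshold, up to order, for monotone levels that decay at most polynomially. The same results hold for the global SCAD or MCP maximizer if the full information matrix is positive definite and the population maximum is well separated. At the usual penalty levels, $4k/(2k-1)$ moments suffice, where $k$ is the order to which the profiled score vanishes along the heavy-tailed directions. Each of the values $4, 8/3, 12/5,\dots$ is sharp in some linear path model.

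## Theorems and Proofs

Throughout, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\mathbb B$ is the closed Euclidean unit ball. The gradient and Hessian in the coordinates $\theta_{\mathcal J}$ are $\nabla_{\mathcal J}$ and $\nabla^2_{\mathcal J}$. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

An SEM specifies a mean $\mu(\theta)$ and a covariance matrix $\Sigma(\theta)$ for $Y\in\mathbb R^P$, where $\theta\in\Theta\subset\mathbb R^Q$. Put
$$Z=(Y^T,\operatorname{vech}(YY^T)^T)^T\in\mathbb R^d,\qquad z^*=\mathbb EZ,\qquad X=Z-z^*,$$
and let $\bar Z$ and $\bar X$ be the averages over $N$ observations. The average normal log-likelihood has the form $\mathcal L(\theta;\bar Z)$, with $\mathcal L(\theta;z)$ affine in $z$. The PL criterion is
$$\mathcal U(\theta,\gamma)=\mathcal L(\theta;\bar Z)-\sum_{q=1}^Qc_q\,\rho(|\theta_q|,\gamma).$$
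The results use the following conditions.

**Condition A.** The observations are independent with common distribution $F$, and (1) $\operatorname{Var}(Y)=\Sigma^*\succ0$; (2) $\mathbb E\|Y\|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.

**Condition B.** $\Sigma(\theta)\succ0$ on $\Theta$, and $\mu$ and $\Sigma$ are infinitely differentiable on the interior of $\Theta$.

**Condition C.** An interior point $\theta^*$ maximizes $\mathcal L(\cdot;z^*)$. Its support $\mathcal A^*$ is a proper subset of $\{1,\dots,Q\}$, and $\mathcal F_{\mathcal A^*}=-\nabla^2_{\mathcal A^*}\mathcal L(\theta^*;z^*)\succ0$.

**Condition D.** (1) $c_q\in\{0,1\}$, with $c_q=1$ for $q\notin\mathcal A^*$; (2) $\rho(\cdot,\gamma)$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$; (3) it has value $0$ and slope $\gamma$ at the origin; (4) it is constant on $[\delta\gamma,\infty)$ for a fixed $\delta$.

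**Condition E.** (1) $-\nabla^2\mathcal L(\theta^*;z^*)\succ0$; (2) $\sup_{\theta\notin\Omega}\mathcal L(\theta;z^*)<\mathcal L(\theta^*;z^*)$ for every neighborhood $\Omega$ of $\theta^*$; (3) $\rho(t,\gamma)\ge\kappa\gamma\min(t,\gamma)$ for a fixed $\kappa>0$.

Condition A replaces the $4+\varepsilon$ moments of Huang et al. (2017). It allows the sample covariance matrix to converge at an arbitrarily slow polynomial rate, and it does not require regularly varying tails. Condition B holds for linear SEMs, whose moments are rational in $\theta$. Condition C permits misspecification and does not require the full model to be identified. SCAD (Fan & Li, 2001) and MCP (Zhang, 2010) satisfy Conditions D(2)–(4) and E(3).

Condition E is needed only for global statements. Parts (2) and (3) are not listed by Huang et al., whose global argument compares points in a neighborhood of $\theta^*$. Part (2) follows from uniqueness of the maximizer when the model is continuous on a compact $\Theta$.

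Choose a closed ball $\Omega$ about $\theta^*$ in the interior of $\Theta$, and a neighborhood $\mathcal N$ of $z^*$, such that on $\Omega\times\mathcal N$ we have $-\nabla^2_{\mathcal A^*}\mathcal L\succ0$ and $|\theta_q|\ge|\theta_q^*|/2$ for $q\in\mathcal A^*$. After shrinking $\mathcal N$, the equations $\nabla_{\mathcal A^*}\mathcal L(\theta;z)=0$ and $\theta_{\mathcal A^{*c}}=0$ have a unique solution $\tilde\theta(z)\in\Omega$, which is smooth in $z$. This follows from the implicit function theorem and strict concavity. The *oracle estimator* is $\tilde\theta=\tilde\theta(\bar Z)$, and the *profiled score* is
$$g(z)=\nabla_{\mathcal A^{*c}}\mathcal L(\tilde\theta(z);z),\qquad g(z^*)=0. \tag{1}$$

A sequence $\gamma_N$ has the *local oracle property* if, with probability tending to one, $\tilde\theta$ is a strict local maximizer of $\mathcal U(\cdot,\gamma_N)$. It has the *global oracle property* if, with probability tending to one, $\tilde\theta$ is the unique maximizer on $\Theta$. In either case that maximizer has support $\mathcal A^*$ and shares every limit law of $\tilde\theta$. We call $\gamma_N$ *standard* if $\gamma_N\to0$ and $\sqrt N\gamma_N\to\infty$.

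The threshold is built from truncated moments of $F$. For $a\in\mathbb R^d$, let
$$s_N(a)=\inf\Big\{s>0:\ N\,\mathbb E\min\big(1,(a^TX)^2/s^2\big)\le1\Big\}.$$
Define
$$K_N=\{x:|a^Tx|\le s_N(a)\text{ for all }a\},\qquad m_N=\mathbb E(X1\{X\in K_N\}),\qquad B_N(\lambda)=m_N+\frac{\lambda}{N}K_N,$$
and
$$r_N=\sup_{x\in B_N(1)}\|g(z^*+x)\|_\infty. \tag{2}$$
By Lemma 2 below, $r_N$ is defined for large $N$ and tends to zero.

**Theorem 1 (local oracle property).** Assume Conditions A–D. Let $\gamma_N\to0$, with $\gamma_N\ge N^{-\nu}$ for some $\nu>0$ and all large $N$.

(a) If $r_{LN}/\gamma_N\to0$ for every positive integer $L$, then $\gamma_N$ has the local oracle property. For nonincreasing $\gamma_N$, it suffices that $r_N/\gamma_N\to0$.

(b) Suppose that some consistent estimator is, with probability tending to one, a local maximizer of $\mathcal U(\cdot,\gamma_N)$ with support $\mathcal A^*$. Then $\limsup r_N/\gamma_N\le C$, where $C$ depends only on $F$ and $\nu$.

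(c) Every standard sequence has the local oracle property if and only if $r_N=O(N^{-1/2})$.

In particular, for nonincreasing $\gamma_N$ as above, all the multiples $t\gamma_N$ with $t>0$ have the local oracle property if and only if $r_N=o(\gamma_N)$.

The proof rests on five lemmas, in which Conditions A–D are assumed.

**Lemma 1.** Let $\bar Z\in\mathcal N$ and $\delta\gamma<\min_{q\in\mathcal A^*}|\theta^*_q|/2$. If $\|g(\bar Z)\|_\infty<\gamma$, then $\tilde\theta$ is a strict local maximizer of $\mathcal U$. If $\mathcal U$ has a local maximizer in $\Omega$ with support $\mathcal A^*$, then $\|g(\bar Z)\|_\infty\le\gamma$.

**Proof:** The penalty on the coordinates in $\mathcal A^*$ is constant near $\Omega$. Take $\|g(\bar Z)\|_\infty<\gamma'<\gamma''<\gamma$. For $\theta$ near $\tilde\theta$, let $\theta^\circ$ be $\theta$ with its inactive coordinates set to zero, and put $u=\sum_{q\notin\mathcal A^*}|\theta_q|$.

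Passing from $\theta^\circ$ to $\theta$ raises the likelihood by at most $\gamma'u$ and the penalty by at least $\gamma''u$. Strict concavity gives $\mathcal U(\theta^\circ,\gamma)<\mathcal U(\tilde\theta,\gamma)$ unless $\theta^\circ=\tilde\theta$. This proves the first claim.

A local maximizer in $\Omega$ with support $\mathcal A^*$ solves $\nabla_{\mathcal A^*}\mathcal L=0$, so it equals $\tilde\theta$. The one-sided derivatives in each inactive coordinate then give the second claim. ∎

**Lemma 2.** Let $p\in(1,2]$ satisfy $\mathbb E\|X\|^p<\infty$, and put $\beta=1-1/p$. The following hold for large $N$.

(a) For fixed $R$, $K_N\supset\sqrt N\,\Gamma_R^{1/2}\mathbb B$, where $\Gamma_R=\mathbb E(XX^T1\{\|X\|\le R\})$.

(b) $B_N(\lambda)\subset C\lambda N^{-\beta}\mathbb B$ for $\lambda\ge1$.

(c) $\mathbb P(\bar X\notin B_{LN}(L))\le8d^3/L$ for every positive integer $L$.

(d) $\mathbb P(\bar X\in B_N(\lambda_0))\ge\pi_0$, for positive constants $\lambda_0$ and $\pi_0$ that depend only on $d$.

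**Proof:** Let $\mathcal S$ be the linear span of the support of $X$. The function $s_N$ is absolutely homogeneous and depends only on the projection of $a$ onto $\mathcal S$. In particular, $K_N\subset\mathcal S$.

For (a), we may enlarge $R$ so that $\Gamma_R$ is positive definite on $\mathcal S$. For large $N$, every unit vector $a\in\mathcal S$ has $s_0=(Na^T\Gamma_Ra)^{1/2}>R$. If $R\le s<s_0$, then
$$N\,\mathbb E\min\big(1,(a^TX)^2/s^2\big)\ge s_0^2/s^2>1.$$
Hence $s_N(a)\ge s_0$, which gives (a).

It follows that $\{a\in\mathcal S:s_N(a)=1\}$ is bounded and spans $\mathcal S$. Choose from this set a basis $(a_j)$ whose absolute determinant is at least half the supremum. By Cramer's rule, every member of the set has coefficients in $[-2,2]$ in this basis. Thus, for $x\in\mathcal S$,
$$\max_j|a_j^Tx|\le\frac1{2d}\ \Longrightarrow\ x\in K_N\ \Longrightarrow\ \max_j|a_j^Tx|\le1. \tag{3}$$
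Since $N\,\mathbb E\min(1,(a_j^TX)^2)\le1$, we obtain
$$\mathbb P(X\notin K_N)\le\frac{4d^3}{N},\qquad \mathbb E\big((a_j^TX)^21\{X\in K_N\}\big)\le\frac1N. \tag{4}$$

The inequality $\min(1,t^2)\le|t|^p$ gives $s_N(a)\le(N\,\mathbb E|a^TX|^p)^{1/p}$. Also $m_N=-\mathbb E(X1\{X\notin K_N\})$, which is $O(N^{-\beta})$ by Hölder's inequality and (4). This proves (b).

Now put $n=LN$ and $T=\sum_{i\le N}(X_i1\{X_i\in K_n\}-m_n)$. Apply (3) and (4) at index $n$. Chebyshev's inequality gives
$$\mathbb P(T\notin\lambda K_n)\le\frac{4d^3}{L\lambda^2}.$$
If $T\in\lambda K_n$ and all of $X_1,\dots,X_N$ lie in $K_n$, then $\bar X\in B_n(\lambda L)$. The second requirement fails with probability at most $4d^3/L$, so $\lambda=1$ gives (c).

When $L=1$, the second requirement holds with probability at least $(1-4d^3/N)^N\ge e^{-8d^3}$. Taking $\pi_0=e^{-8d^3}/2$ and $\lambda_0^2=4d^3/\pi_0$ gives (d). ∎

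We shall use an elementary dilation inequality. If $f$ is a polynomial of degree at most $D$, $K$ is convex and symmetric, and $\lambda\ge1$, then
$$\sup_{x+\lambda K}|f|\le C(D,\lambda)\sup_{x+K}|f|. \tag{5}$$
To see this, restrict $f$ to lines through $x$ and use the equivalence of norms on univariate polynomials of degree at most $D$.

For a finite list $G=(w_i)$ of vectors, write $[G]=\{\sum_it_iw_i:|t_i|\le1\}$.

**Lemma 3.** Let $G_1,\dots,G_D$ be lists of at most $M$ vectors, each containing $0$, such that $G_{j+1}\subset2[G_j]$ for $j<D$. Let $f$ be a polynomial of degree at most $D$ with $|f|\le1$ on $x+G_1+\dots+G_D$. Then $|f|\le C(D,M)$ on $x+[G_D]$.

**Proof:** For $D=1$, $f$ is affine and the bound $1+2M$ holds.

Let $D>1$ and $w\in G_D$. The polynomial $f(\cdot+w)-f$ has degree at most $D-1$ and is bounded by $2$ on $x+G_1+\dots+G_{D-1}$. By induction and (5), it is bounded by a constant on $x+2D[G_{D-1}]$. This set contains $x$ plus any sum of at most $D$ members of $G_D=(w_i)$, with repetitions allowed.

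Since $|f(x)|\le1$, telescoping bounds $f(x+\sum_it_iw_i)$ at all nonnegative integer vectors $t$ with $\sum_it_i\le D$. A polynomial in $t$ of degree at most $D$ is determined by its values at these points. By equivalence of norms, it is bounded on $\{t:\|t\|_\infty\le1\}$ by a constant depending only on $D$ and $M$. ∎

The next lemma is the main step. It says that a polynomial which is small at $\bar X$ with high probability must be small on all of $B_N(1)$.

**Lemma 4.** For every $D\ge1$ there are $\eta>0$, $C$ and $N_0$, depending only on $D$ and $F$, with the following property. If $N\ge N_0$ and $f$ is a polynomial of degree at most $D$ with $\mathbb P(|f(\bar X)|>1)\le\eta$, then $|f|\le C$ on $B_N(1)$.

**Proof:** *Step 1: a random grid.* Take $D$ disjoint blocks of $b=\lfloor N/D\rfloor$ observations. Let $W_{j,0}$ be $N^{-1}$ times the sum of the $X_i$ in block $j$. For $1\le i\le M_j$, let $W_{j,i}$ be further independent copies of it, and put
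$$G_j=(W_{j,i}-W_{j,0})_{0\le i\le M_j}.$$
Each of the $\prod_j(M_j+1)$ indexed points of $\bar X+G_1+\dots+G_D$ has the law of $\bar X$.

If $W$ is one more independent copy, we claim that
$$\mathbb P(W-W_{j,0}\notin[G_j])\le(d+1)/M_j. \tag{6}$$
Among the $M_j+2$ vectors $(1,W),(1,W_{j,0}),\dots,(1,W_{j,M_j})$, select a basis of their span with maximal volume, breaking ties uniformly at random. By exchangeability, $(1,W)$ is selected with probability at most $(d+1)/(M_j+2)$. If it is not selected, Cramer's rule gives $W=\sum_it_iW_{j,i}$ with $\sum_it_i=1$ and $|t_i|\le1$. This proves (6).

*Step 2: a good outcome.* Put $\zeta=1/(672D)$, and let $W$ and $W'$ be independent copies, independent of everything above. Define the events

- $\mathcal E_1$: $|f|\le1$ on $\bar X+G_1+\dots+G_D$;
- $\mathcal E_2$: $G_{j+1}\subset2[G_j]$ for all $j<D$;
- $\mathcal E_3$: $\mathbb P(W-W'\notin2[G_D]\mid G_D)\le\zeta$.

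By (6), the union bound and Markov's inequality,
$$\sum_{i=1}^3\mathbb P(\mathcal E_i^c)\le\eta\prod_j(M_j+1)+(d+1)\sum_{j<D}\frac{M_{j+1}+1}{M_j}+\frac{2(d+1)}{\zeta M_D}.$$
Choose $M_D,M_{D-1},\dots,M_1$ in this order, and then $\eta$, so that the right side is less than $\pi_0$.

By Lemma 2(d), with positive probability all three events occur and $\bar X\in B_N(\lambda_0)$. Fix such an outcome with all its vectors in $\mathcal S$. Write $x$ for the value of $\bar X$ and $J$ for $2[G_D]$. Lemma 3 gives $|f|\le C$ on $x+J/2$. Moreover,
$$B_N(1)\subset x+(1+\lambda_0)K_N/N.$$
In view of (5), it remains to prove that
$$K_N/N\subset CJ. \tag{7}$$

*Step 3: proof of (7).* Fix a unit vector $a\in\mathcal S$, put $u=N\max_{y\in J}|a^Ty|$, and take any $s>u/\sqrt\zeta$. Let $X'$ be an independent copy of $X$. The variable $\xi=a^T(X-X')$ has a characteristic function $\phi$ with values in $[0,1]$, and $Na^T(W-W')$ is a sum of $b$ independent copies of $\xi$. By $\mathcal E_3$, for $0\le t\le1/s$,
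$$1-\phi(t)^b\le t^2u^2/2+2\zeta\le3\zeta.$$
Therefore $b(1-\phi(t))\le-\log\phi(t)^b\le6\zeta$. Average this over $t\in[0,1/s]$, and use $1-\sin(y)/y\ge\min(1,y^2)/7$ and $N\le2Db$. The result is
$$N\,\mathbb E\min(1,\xi^2/s^2)\le84D\zeta=1/8. \tag{8}$$

The variable $a^TX$ is centered and not almost surely zero, so it is nonconstant. By continuity and compactness, $\mathbb E\min(1,\xi^2)\ge c_0>0$ uniformly over unit vectors $a\in\mathcal S$. Then (8) gives $\max(1,s^2)\ge8c_0N$. Hence $s^2\ge8c_0N$ for large $N$.

Choose $R$ with $\mathbb P(\|X'\|\le R)\ge1/2$. On this event, for any $A\ge1$,
$$\min\Big(1,\frac{(a^TX)^2}{A^2s^2}\Big)\le2\min\Big(1,\frac{\xi^2}{s^2}\Big)+\frac{2R^2}{A^2s^2}.$$
Taking expectations conditionally on the event and using (8), we get
$$N\,\mathbb E\min\Big(1,\frac{(a^TX)^2}{A^2s^2}\Big)\le\frac12+\frac{R^2}{4c_0A^2}.$$
The right side is at most $1$ for some $A$ depending only on $F$. Letting $s\downarrow u/\sqrt\zeta$ yields $s_N(a)\le Au/\sqrt\zeta$. The support function of $K_N$ is at most $s_N$, so (7) follows. ∎

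**Lemma 5.** Let $\gamma_N\ge N^{-\nu}$ for large $N$.

(a) If $r_{LN}=o(\gamma_N)$ for every positive integer $L$, then $g(\bar Z)=o_p(\gamma_N)$.

(b) If $\mathbb P(\|g(\bar Z)\|_\infty\le\gamma_N)\to1$, then $\limsup r_N/\gamma_N\le C(F,\nu)$.

**Proof:** Choose $D\ge1$ with $\beta(D+1)>\nu$, and let $f$ be the Taylor polynomial of degree $D$ of $x\mapsto g(z^*+x)$ at $0$. By Lemma 2(b), for each fixed $L$,
$$\sup_{x\in B_{LN}(L)}\|g(z^*+x)-f(x)\|_\infty=o(\gamma_N). \tag{9}$$

Under the hypothesis of (a), $f$ is therefore $o(\gamma_N)$ uniformly on $B_{LN}(1)$. By (5) and (9), $g(z^*+\cdot)$ is $o(\gamma_N)$ uniformly on $B_{LN}(L)$. Since $L$ is arbitrary, Lemma 2(c) gives (a).

Equation (9) and Lemma 2(c) also give $g(\bar Z)-f(\bar X)=o_p(\gamma_N)$. Under the hypothesis of (b), Lemma 4 then applies to each component of $f/(2\gamma_N)$ for large $N$. Equation (9) with $L=1$ completes the proof. ∎

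**Proof of Theorem 1:** Since $\bar Z\to z^*$ almost surely, parts (a) and (b) follow from Lemmas 1 and 5. For nonincreasing $\gamma_N$, note that $r_{LN}/\gamma_N\le r_{LN}/\gamma_{LN}$.

Sufficiency in (c) follows from (a). For necessity, suppose that $\sqrt Nr_N\to\infty$ along a subsequence. Put $\gamma_N=(r_N/\sqrt N)^{1/2}$ on that subsequence and $\gamma_N=N^{-1/4}$ elsewhere. This sequence is standard and $r_N/\gamma_N$ is unbounded. By (b), it lacks the local oracle property. ∎

Lemma 1 is the usual optimality condition (Fan & Lv, 2011; Huang et al., 2017). Lemma 2 adapts the truncation proof of the weak law of large numbers, with direction-dependent norming in the spirit of Hahn and Klass (1980). Lemma 4 serves the purpose of the inequality of Carbery and Wright (2001), which requires a log-concave law and so does not apply here. Its proof draws on decoupling (Costello, Tao, & Vu, 2006) and on the leave-one-out argument for random convex hulls (Efron, 1965). Inclusion (7) is related to the result of Guédon, Krahmer, Kümmerle, Mendelson, and Rauhut (2019) that a random polytope contains a deterministic body.

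**Theorem 2 (global oracle property).** Under Conditions A–E, parts (a) and (c) of Theorem 1 hold with the global oracle property in place of the local one. For $\gamma_N$ as in Theorem 1, the global oracle property implies the bound in part (b).

**Proof:** The global property implies the local one, which gives the necessity statements. By Lemma 5(a), it remains to derive the global property from $\gamma\to0$ and $g(\bar Z)=o_p(\gamma)$.

Shrink $\Omega$ and $\mathcal N$ so that $\kappa_1I\preceq-\nabla^2\mathcal L\preceq\kappa_2I$ on $\Omega\times\mathcal N$, with $\kappa_1>0$. We claim that, for some $\Delta>0$ and all $z$ near $z^*$,
$$\sup_{\theta\notin\Omega}\mathcal L(\theta;z)\le\mathcal L(\tilde\theta(z);z)-\Delta. \tag{10}$$
Otherwise there are $z_n\to z^*$ and $\theta_n\notin\Omega$ with $\liminf\mathcal L(\theta_n;z_n)\ge\mathcal L(\theta^*;z^*)$. Let $\bar y_n$ and $S_n$ be the mean and covariance determined by $z_n$, and write $\mu_n=\mu(\theta_n)$ and $\Sigma_n=\Sigma(\theta_n)$. Then
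$$\log|\Sigma_n|+\operatorname{tr}(\Sigma_n^{-1}S_n)+(\bar y_n-\mu_n)^T\Sigma_n^{-1}(\bar y_n-\mu_n)$$
is bounded above. Since $S_n\to\Sigma^*\succ0$, the sequences $\Sigma_n$, $\Sigma_n^{-1}$ and $\mu_n$ are bounded. Hence $\mathcal L(\theta_n;z_n)-\mathcal L(\theta_n;z^*)\to0$, contradicting Condition E(2).

The penalty at $\tilde\theta$ is at most $Q\delta\gamma^2$, which tends to zero. So (10) excludes all $\theta\notin\Omega$ with probability tending to one. For $\theta\in\Omega$, strong concavity gives
$$\mathcal L(\theta;\bar Z)-\mathcal L(\tilde\theta;\bar Z)\le g(\bar Z)^T\theta_{\mathcal A^{*c}}-\frac{\kappa_1}2\|\theta-\tilde\theta\|^2. \tag{11}$$
For small $\gamma$, the difference $\mathcal U(\theta,\gamma)-\mathcal U(\tilde\theta,\gamma)$ is therefore at most
$$-\frac{\kappa_1}2\|\theta_{\mathcal A^*}-\tilde\theta_{\mathcal A^*}\|^2+\sum_{q\notin\mathcal A^*}\Big(\|g(\bar Z)\|_\infty|\theta_q|-\frac{\kappa_1}2\theta_q^2-\kappa\gamma\min(|\theta_q|,\gamma)\Big).$$
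With probability tending to one, $\|g(\bar Z)\|_\infty<\gamma\min(\kappa,\kappa_1/2)$. Each summand with $\theta_q\ne0$ is then negative: use its last term if $|\theta_q|\le\gamma$, and its middle term otherwise. ∎

Other recent extensions of the oracle theory address identifiability. Yoshida and Yoshida (2023) treat non-identifiable models, assuming that a normalized score is bounded in probability. Asiaee, Pal, O'Quinn, and Long (2026) give sufficient conditions for thresholded global optimizers to select a sparsest path model on a compact domain. Theorem 2 keeps the identifiability assumption and instead characterizes the distributions for which the oracle property holds.

We now translate the condition on $r_N$ into moments. Define the *heavy subspace* of $F$ by
$$V(F)=\{a:\mathbb E(a^TX)^2<\infty\}^\perp.$$
A smooth map $h$ has *order at least $k$* along a subspace $V$ if $h(z^*+v)-h(z^*)=O(\|v\|^k)$ as $v\to0$ in $V$. It has *exact order $k$* if, in addition, it does not have order at least $k+1$. It has *order $\infty$* if the difference vanishes for all small $v\in V$. We write $\dot h$ for the Jacobian of $h$ at $z^*$, and put
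$$\alpha_k=\frac{4k}{2k-1}\quad(k=1,2,\dots),\qquad\alpha_\infty=2.$$

**Theorem 3 (sharp moment orders).** Assume Conditions B–D and Condition A without its part (2).

(a) Suppose that $g$ has order at least $k\le\infty$ along $V(F)$ and that $\mathbb E\|Y\|^{\alpha_k}<\infty$. Then every standard sequence has the local oracle property. Under Condition E, it also has the global one.

(b) In the setting of (a), let $\hat\theta$ be the resulting maximizer. If $\varphi$ is smooth and $h=\varphi\circ\tilde\theta$ has order at least $k$ along $V(F)$, then
$$\sqrt N\big(\varphi(\hat\theta)-\varphi(\theta^*)\big)\to_D N\big(0,\operatorname{Var}(\dot hX)\big).$$

(c) Let $V$ be spanned by finitely many vectors $v_j=(0^T,\operatorname{vech}(y_jy_j^T)^T)^T$, and let $g$ have exact order $k<\infty$ along $V$. For every $\alpha\in(2,\alpha_k)$ there is a distribution with the same $z^*$, heavy subspace $V$, and finite moments of all orders below $\alpha$, for which
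$$r_N\asymp N^{-k(1-2/\alpha)}.$$
For this distribution, some standard sequence lacks the local oracle property.

(d) For every finite $k$, the hypothesis of (c) holds in a linear path model that satisfies Conditions B–E with SCAD or MCP.

**Proof:** For (a) and (b), let $h$ be any continuously differentiable map of order at least $k$ along $V=V(F)$. If $k=1$, the moment condition forces $V=\{0\}$, along which every map has order $\infty$. We may therefore assume $k\ge2$, so that $\dot h$ vanishes on $V$.

Write $\bar X=v+w$ with $v\in V$ and $w\in V^\perp$. The ordinary central limit theorem applies to $w$. For finite $k$, the Marcinkiewicz–Zygmund strong law with exponent $\alpha_k/2\in(1,2)$ gives $\|\bar X\|=o(N^{-1/(2k)})$ almost surely. Thus $h(z^*+v)-h(z^*)=o_p(N^{-1/2})$, and this also holds for $k=\infty$. Consequently,
$$h(\bar Z)-h(z^*)=\dot hw+o_p(N^{-1/2})=\dot h\bar X+o_p(N^{-1/2}). \tag{12}$$
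Taking $h=g$ gives $g(\bar Z)=O_p(N^{-1/2})$. Lemma 1 and the deterministic argument for Theorem 2 use only this and $\bar Z\to z^*$, so (a) follows. Part (b) then follows from (12).

For (c), let the $\xi_j$ be independent with density $(\alpha/2)|t|^{-\alpha-1}$ on $|t|\ge1$. Set
$$Y=Y^\circ+\sigma\sum_j\xi_jy_j,$$
where $Y^\circ$ is an independent normal vector. For small $\sigma>0$, its mean and covariance can be chosen to reproduce $z^*$. The vector $Z-\sigma^2\sum_j\xi_j^2v_j$ has finite variance, whereas the independent variables $\xi_j^2$ do not. Hence the heavy subspace is $V$. Put $\beta=1-2/\alpha$, so that $k\beta<1/2$.

For the upper bound, integration of $\mathbb P(\|X\|>t)\le Ct^{-\alpha/2}$ gives
$$\mathbb E\min(1,\|X\|^2/s^2)\le Cs^{-\alpha/2},\qquad\mathbb E(\|X\|1_{\mathcal E})\le C\,\mathbb P(\mathcal E)^\beta$$
for every $s>0$ and every event $\mathcal E$. The proof of Lemma 2(b) then gives $B_N(1)\subset CN^{-\beta}\mathbb B$. The same proof with $p=2$, applied to $a\in V^\perp$, shows that the projection of $B_N(1)$ onto $V^\perp$ is $O(N^{-1/2})$. Therefore
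$$r_N\le C(N^{-k\beta}+N^{-1/2})\le CN^{-k\beta}.$$

For the lower bound, fix $a$ and $j$ with $A=\sigma^2a^Tv_j\ne0$. Given the other variables, $a^TX$ is a quadratic in $\xi_j$ with leading coefficient $A$. If its modulus is below $|A|T^2/64$, then $\xi_j$ is within $T/8$ of one of the two complex roots. This excludes at most half of the interval $[T,2T]$. Hence, for $T\ge1$,
$$\mathbb P\big(|a^TX|\ge|A|T^2/64\big)\ge c_1T^{-\alpha},$$
where $c_1>0$ depends only on $\alpha$. Taking $T=(c_1N/2)^{1/\alpha}$ gives $s_N(a)\ge cN^{2/\alpha}|a^Tv_j|$ for all $a$ and $j$. By convexity and symmetry, $K_N/N$ contains a ball of $V$ with radius $cN^{-\beta}$.

Choose $v\in V$ with $\partial_v^kg(z^*)\ne0$, and let $t_N$ be a sufficiently small fixed multiple of $N^{-\beta}$. The $k$th forward difference of $g$ at $z^*+m_N$ with step $t_Nv$ has maximum norm at most $2^kr_N$. It also equals $t_N^k(\partial_v^kg(z^*)+o(1))$. Thus $r_N\ge cN^{-k\beta}$, and Theorem 1(c) gives the last assertion of (c).

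For (d), let $l\ge2$ and consider the feedback model
$$Y_0=\theta_0Y_l+e_0,\qquad Y_j=(\theta_j-1)Y_{j-1}+e_j\quad(1\le j\le l).$$
The errors are centered and uncorrelated, with unit variances. The constant $-1$ is a fixed parallel path, which can be routed through a latent variable with no residual.

Write $b_0=\theta_0$ and $b_j=\theta_j-1$, and let $\Theta=\{\theta:\prod_{j=0}^lb_j\ne1\}$. Take population mean $0$ and covariance $I$, so that $\theta^*=(0,1,\dots,1)$. With indices modulo $l+1$ and $z_{ij}$ denoting second moments,
$$\mathcal L(\theta;z)=\text{const}+\log\Big|1-\prod_{j=0}^lb_j\Big|-\frac12\sum_{j=0}^l\big(z_{jj}-2b_jz_{j-1,j}+b_j^2z_{j-1,j-1}\big).$$
The Hessian at $(\theta^*,z^*)$ is $-I$. The $(j-1,j)$ entry of $\Sigma(\theta)^{-1}$ is $-b_j$. If $\mathcal L(\theta_n;z^*)$ tends to its maximum, then $\Sigma(\theta_n)\to I$, and hence $\theta_n\to\theta^*$. So Conditions B–E hold.

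Differentiation gives
$$g(z)=z_{l,0}-\prod_{j=1}^l\frac{z_{j-1,j}}{z_{j-1,j-1}}.$$
Let $u_0,\dots,u_l$ be the coordinate vectors. For $k\ge2$, take $l=k$ and $y_j=u_{j-1}+u_j$ for $1\le j\le k$. Then
$$g\Big(z^*+\sum_jt_jv_j\Big)=-t_1\cdots t_k\,(1+O(\|t\|)),$$
which has exact order $k$. For $k=1$, take $l=2$ and the single vector $y_1=u_0+u_2$, which gives $g(z^*+tv_1)=t$. ∎

With four finite moments, $V(F)=\{0\}$. Taking $\varphi(\theta)=\theta_{\mathcal A^*}$ then gives the conclusions of the local and global theorems of Huang et al. (2017). The limiting covariance is their sandwich matrix $\mathcal F_{\mathcal A^*}^{-1}\operatorname{Var}(\nabla_{\mathcal A^*}\mathcal L(\theta^*;Z))\mathcal F_{\mathcal A^*}^{-1}$. Parts (a) and (b) use only two continuous derivatives of the model.

The idea that higher-order terms need fewer moments is classical. In particular, the exponent $2k/(2k-1)$ appears in the central limit theorem for U-statistics (Koroljuk & Borovskich, 1994).

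The next result separates Theorem 1 from the condition that linearization suggests, namely finite variance of the efficient score $\psi=\dot gX$.

**Corollary 1.** Assume Conditions A–D.

(a) If every standard sequence has the local oracle property, then $\psi$ has finite variance.

(b) The converse holds when $\mathbb E\|Y\|^{8/3}<\infty$. In general, $8/3$ cannot be replaced by any smaller number.

**Proof:** By Lemma 2(a), for $\|u\|\le1$ and large $N$, both $m_N$ and $m_N+N^{-1/2}\Gamma_R^{1/2}u$ belong to $B_N(1)$. Comparing the values of $g(z^*+\cdot)$ at these points gives
$$\|\dot g\,\Gamma_R^{1/2}u\|_\infty\le2\liminf\sqrt Nr_N.$$
The right side is finite by Theorem 1(c) and does not depend on $R$. Maximizing over $u$ and letting $R\to\infty$ proves (a).

The variance of $\psi$ is finite exactly when $\dot g$ vanishes on $V(F)$, that is, when $g$ has order at least $2$ along $V(F)$. Part (b) is therefore Theorem 3(a), (c) and (d) with $k=2$. ∎

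The case $k=\infty$ covers correctly specified models with independent sources. Suppose that $\Sigma(\theta)=\sum_b\Lambda_b\Phi_b\Lambda_b^T$, where the distinct entries of the $\Phi_b$ are separate active parameters on which $\mu$ and the $\Lambda_b$ do not depend. Suppose also that $Y=\mu(\theta^*)+\sum_b\Lambda_b^*\xi_b$, with independent centered vectors $\xi_b$ of covariance $\Phi_b^*$.

Products of different sources have finite variance. Hence every small $v\in V(F)$ is fitted exactly by changing only the $\Phi_b$. It follows that $g$, and the coordinates of $\tilde\theta$ other than the $\Phi_b$, have order $\infty$ along $V(F)$. Second moments then suffice for Theorem 3(a), and for Theorem 3(b) applied to those coordinates. This is the PL counterpart of the asymptotic robustness found by Anderson and Amemiya (1988) and Browne and Shapiro (1988).

Finally, the same sequence $r_N$ governs tuning by BIC. Fix $\bar\gamma>0$. For each $\gamma\in[0,\bar\gamma]$ at which $\mathcal U$ attains its maximum, let $\hat\theta(\gamma)$ be a maximizer and $\hat{\mathcal A}(\gamma)$ its support. Put $\ell_N=(N^{-1}\log N)^{1/2}$ and
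$$BIC(\gamma)=-2\mathcal L(\hat\theta(\gamma);\bar Z)+\ell_N^2\,|\hat{\mathcal A}(\gamma)|.$$
We call BIC *consistent* if, with probability tending to one, it has a minimizer and every minimizer selects $\mathcal A^*$.

**Theorem 4.** Under Conditions A–E, BIC is consistent if $r_N=o(\ell_N)$, and only if $r_N=O(\ell_N)$.

**Proof:** Suppose that $r_N=o(\ell_N)$. By Lemma 5(a) and Theorem 2, $g(\bar Z)=o_p(\ell_N)$, and $\hat\theta(\ell_N)=\tilde\theta$ with probability tending to one. With probability tending to one, every other point has a larger value of the criterion:

- A point outside $\Omega$ loses at least $2\Delta-Q\ell_N^2$, by (10).
- Another point of $\Omega$ with support $\mathcal A^*$ has smaller likelihood.
- Any remaining point of $\Omega$ has support strictly containing $\mathcal A^*$. It pays at least $\ell_N^2$ more, while by (11) it gains at most $\|g(\bar Z)\|^2/\kappa_1=o_p(\ell_N^2)$.

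Conversely, suppose that BIC is consistent. By (10), with probability tending to one, $\hat\theta(0)$ exists and $\tilde\theta$ maximizes the likelihood among all points with support $\mathcal A^*$. Comparison with $BIC(0)$ then gives
$$2\big(\mathcal L(\hat\theta(0);\bar Z)-\mathcal L(\tilde\theta;\bar Z)\big)\le Q\ell_N^2.$$
Moving the inactive coordinates of $\tilde\theta$ to $g(\bar Z)/\kappa_2$ stays in $\Omega$ with probability tending to one. This shows that the left side is at least $\|g(\bar Z)\|^2/\kappa_2$. Lemma 5(b) now gives $r_N=O(\ell_N)$. ∎

Huang et al. (2017) prove consistency of BIC under $4+\varepsilon$ moments, and Nguyen and Hirose (2026) prove it for the number of factors under four. Under Conditions A–E, Theorems 1, 3 and 4 show that $\alpha_k$ moments suffice when $g$ has order at least $k$ along $V(F)$. They also show that BIC is inconsistent for the distributions of Theorem 3(c), although for $k\ge2$ their efficient score has finite variance.

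## References

Anderson, T. W., & Amemiya, Y. (1988). The asymptotic normal distribution of estimators in factor analysis under general conditions. *Annals of Statistics, 16*, 759–771.

Asiaee, A., Pal, S., O'Quinn, J., & Long, J. P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

Browne, M. W., & Shapiro, A. (1988). Robustness of normal theory methods in the analysis of linear latent variate models. *British Journal of Mathematical and Statistical Psychology, 41*, 193–208.

Carbery, A., & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters, 8*, 233–248.

Costello, K. P., Tao, T., & Vu, V. (2006). Random symmetric matrices are almost surely nonsingular. *Duke Mathematical Journal, 135*, 395–413.

Efron, B. (1965). The convex hull of a random set of points. *Biometrika, 52*, 331–343.

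Fan, J., & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association, 96*, 1348–1360.

Fan, J., & Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory, 57*, 5467–5484.

Guédon, O., Krahmer, F., Kümmerle, C., Mendelson, S., & Rauhut, H. (2019). On the geometry of polytopes generated by heavy-tailed random vectors. arXiv:1907.07258.

Hahn, M. G., & Klass, M. J. (1980). Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. *Annals of Probability, 8*, 262–280.

Huang, P.-H., Chen, H., & Weng, L.-J. (2017). A penalized likelihood method for structural equation modeling. *Psychometrika, 82*, 329–354, and its supplement, "Proofs of Theorems."

Koroljuk, V. S., & Borovskich, Yu. V. (1994). *Theory of U-statistics*. Kluwer.

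Nguyen, H. D., & Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

Yoshida, J., & Yoshida, N. (2023). Penalized estimation for non-identifiable models. arXiv:2301.09131.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics, 38*, 894–942.
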